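# Sharp Limits of Prompt Tuning One-Layer Transformers: Prompt Length, Width and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a frozen transformer with one attention layer must be for prompt tuning to approximate all Lipschitz sequence-to-sequence functions on $[0,1]^{d\times L}$, $L\ge2$. Hu et al. (2025) reach error $\epsilon$ with order $\epsilon^{-dL}$ prompt tokens and $\exp(O(\epsilon^{-dL}\log(1/\epsilon)))$ feed-forward (FFN) neurons. For the same architecture, with $L_p$ prompt tokens and FFN blocks of depth $\ell$ and width $r$, we obtain error of order
$$B^{-\frac1{d(L-1)}}+(L_pB)^{-\frac1{dL}},\qquad B=\ell\log_2r .$$
We prove a matching lower bound. It allows arbitrary real weights and prompts, except in one range of prompt lengths for $L\in\{2,3\}$, where it assumes magnitudes at most $\exp(2^B)$. For every $L\ge2$, and with no such assumption, the optimal depth at width four is $\Theta(\epsilon^{-d(L-1)})$, and the optimal width with two FFN layers is $\exp(\Theta(\epsilon^{-d(L-1)}))$. Both are attained with $O(\epsilon^{-d})$ prompt tokens.

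## 1 Introduction

Prompt tuning adapts a frozen model by prepending trainable tokens to its input (Lester et al., 2021). The model must be chosen before the task is known, so its expressive power is measured by the worst task in a class.

**Definition 1.1 (Prompt Tuning Error).** Fix $1\le\alpha<\infty$ and $C>0$. Let $\mathcal F_C$ be the set of maps $[0,1]^{d\times L}\to[0,1]^{d\times L}$ that are $C$-Lipschitz in the entrywise $\ell_\alpha$-norm. For a transformer $\tau$, put
$$\operatorname{err}(\tau,L_p)=\sup_{f\in\mathcal F_C}\ \inf_{P\in\mathbb R^{d\times L_p}}\Big(\int_{[0,1]^{d\times L}}\big\|\tau([P,X])_{:,L_p:}-f(X)\big\|_\alpha^\alpha\,dX\Big)^{1/\alpha},$$
where the subscript selects the last $L$ columns.

Wang et al. (2023) made this error arbitrarily small using many attention layers. Hu et al. (2025, Theorems 2.3 and 2.4) showed that one attention layer with one head of size one suffices. Their network tabulates every quantized target function, and their prompt selects one. It uses $L_p\asymp\epsilon^{-dL}$ tokens and $O(\epsilon^{-d(L_p+L)})$ neurons, arranged in many narrow layers or in two wide ones. Two questions remain.

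**Question 1.** Can prompt tuning with one attention layer be universal at polynomial model size?

**Question 2.** To what extent can a longer prompt compensate for a smaller model?

**Contributions.**

- **Universality.** We answer Question 1 affirmatively. It suffices to use $O(\epsilon^{-d(L-1)})$ FFN layers of width four and $O(\epsilon^{-d})$ prompt tokens. With $O(\epsilon^{-dL})$ layers, one token suffices.
- **Lower bounds.** No prompt, however long, brings the error below order $B^{-1/(d(L-1))}$.
- **Tradeoff.** We answer Question 2 with a joint rate in prompt length, width and depth.

**Organization.** Section 2 states the results and Section 3 discusses them. Appendix A covers related works and limitations. Appendices B–F contain the proofs.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $e_a$ is the $a$-th unit vector. Throughout, $d\ge1$ and $L\ge2$. Constants in $O,\Theta,\lesssim,\asymp$ depend only on $d,L,C,\alpha$, the number of heads $h$ and the head size $s$.

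## 2 Statistical Limits of Prompt Tuning: Optimal Size and Prompt Length

**Overview of the Results.** Depth and width matter only through the *bit budget* $B=\ell\log_2r$. Informally, the FFN layers can decode about $B$ bits from the output of attention. Fixing one input token leaves a function of $d(L-1)$ variables, and that whole function must fit in $B$ bits. The full target must fit in $L_pB$ bits. These two constraints give the two terms of the rate.

**Comparing with Prior Works.** All rows below use one attention layer, one head of size one, and token dimension $d$. The FFN sizes in the last two rows are optimal for every $L\ge2$.

| | Prompt length | FFN depth at width 4 | FFN width with 2 layers |
|---|---|---|---|
| Hu et al. (2025) | $\asymp\epsilon^{-dL}$ | $\exp(O(\epsilon^{-dL}\log\frac1\epsilon))$ | $\exp(O(\epsilon^{-dL}\log\frac1\epsilon))$ |
| This paper | $1$ | $\Theta(\epsilon^{-dL})$ | $\exp(\Theta(\epsilon^{-dL}))$ |
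| This paper | any $L_p\ge\epsilon^{-d}$ | $\Theta(\epsilon^{-d(L-1)})$ | $\exp(\Theta(\epsilon^{-d(L-1)}))$ |

**Technical Overview.**

- We split the quantized target into *pages*, one for each coarse cell of a single token. Each page is encoded by a real number, and the prompt stores the coefficients of a polynomial interpolating these numbers.
- Attention gives each input token its page together with an identifier of the whole input. The FFN layers then extract the required entry.
- For the lower bound, all inputs with the same last token see the prompt through the same $h(s+1)$ real numbers. We count the sign patterns these numbers can produce.

### 2.1 Preliminaries and Problem Setup

We use the architecture of Hu et al. (2025). An FFN layer of width $r$ acts on each token $z\in\mathbb R^d$ by
$$z\mapsto z+W^{(2)}\operatorname{ReLU}(W^{(1)}z+b^{(1)})+b^{(2)},\qquad W^{(1)}\in\mathbb R^{r\times d}.$$
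An attention layer with $h$ heads of size $s$ is
$$f^{(\rm SA)}(Z)_{:,i}=Z_{:,i}+\sum_{a=1}^hW_O^a(W_V^aZ)\operatorname{Softmax}\big[(W_K^aZ)^\top W_Q^aZ_{:,i}\big],$$
where $W_V^a,W_K^a,W_Q^a\in\mathbb R^{s\times d}$ and $W_O^a\in\mathbb R^{d\times s}$. The positional encoding is $E_{:,t}=(t-1)\mathbf 1$.

**Definition 2.1 (Transformer Class).** For $\ell\ge1$ and $r\ge4$, let $\mathcal T_\ell^{h,s,r}$ consist of the maps
$$\tau(Z)=\Psi\circ f^{(\rm SA)}\circ\Phi(Z+E),$$
where the *encoder* $\Phi$ and the *decoder* $\Psi$ each have at most $\ell$ FFN layers of width $r$.

With $h=s=1$, the classes $\mathcal T_A^{1,1,4}$ and $\mathcal T_B^{1,1,r}$ of Hu et al. are the cases $r=4$ and $\ell=1$. For $L_p\ge1$, put
$$\mathcal E=\inf_{\tau\in\mathcal T_\ell^{h,s,r}}\operatorname{err}(\tau,L_p),\qquad \mathcal R=B^{-\frac1{d(L-1)}}+(L_pB)^{-\frac1{dL}} .$$
Call a real number *moderate* if its absolute value is at most $\exp(2^B)$. Let $\mathcal E_{\rm mod}\ge\mathcal E$ be the optimal error when all weights, biases and prompt entries must be moderate.

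### 2.2 One Attention Head Reads the Context and a Page

The next lemma retrieves a page and the sum of the input tokens at once. It uses a single coordinate, so it also applies when $d=1$.

**Lemma 2.1 (Page Retrieval).** Let $G,U\ge1$ be integers and $0<\zeta<1$. Assume $G=1$ or $2G\le L_p$. There are an integer $R>U$, an attention layer with $h=s=1$, and increasing affine maps $\lambda_u$ indexed by
$$\mathcal U=\{Rg+m:\ g\in[G],\ m\in\{0,\dots,U\}\},$$
with the following properties. Write $\Lambda=LR(G+1)$.

1. For every $u\in\mathcal U$, $\lambda_u^{-1}([0,\Lambda])\subset[u-\frac14,u+\frac14]$.
2. For every $\theta\in[0,1]^G$ there are reals $z_1,\dots,z_{L_p}$ such that the following holds for all $u_j=Rg_j+m_j\in\mathcal U$, $j\in[L]$. On the sequence $(z_1e_1,\dots,z_{L_p}e_1,u_1e_1,\dots,u_Le_1)$, the output at input position $i$ is $y_ie_1$, where
$$\Big|\lambda_{u_i}(y_i)-\sum_{j=1}^Lu_j-\theta_{g_i}\Big|\le\zeta .$$

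*Proof Sketch.* We linearize attention around scores that form an arithmetic progression over the prompt. The linear term evaluates a polynomial whose coefficients are stored in the prompt. See Appendix C. ∎

### 2.3 Universality with Short Prompts and Small Networks

**Theorem 2.1 (Upper Bound).** For all $\ell,L_p\ge1$ and $r\ge4$, we have $\mathcal E\lesssim\mathcal R$, already with $h=s=1$. If $L_p\le B$, then also $\mathcal E_{\rm mod}\lesssim\mathcal R$.

*Proof Sketch.* On a grid of mesh $1/k$ with $G$ pages, each page is a word of length $O(k^{dL}/G)$ over a fixed alphabet. The decoder reads order $\log r$ letters per layer. See Appendix D. ∎

### 2.4 A Barrier That No Prompt Removes

**Theorem 2.2 (Lower Bound).** For all $\ell,L_p\ge1$ and $r\ge4$,
$$\mathcal E\gtrsim B^{-\frac1{d(L-1)}}+(L_pB+L_p^4)^{-\frac1{dL}}.\tag{2.1}$$
If $L_p\le B$, then $\mathcal E_{\rm mod}\gtrsim\mathcal R$.

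*Proof.* See Appendix E. ∎

**Remark 2.1.** In particular, no fixed transformer in this class becomes universal as its prompt grows. The proof of (2.1) examines only the last position, and it uses nothing about the encoder except that it acts token by token. It therefore also covers causal masks, other additive positional encodings, larger embedding dimensions, and prefix tuning with free keys and values.

### 2.5 Length-Width-Depth Tradeoff

**Theorem 2.3 (Optimal Rate).** If $L\ge4$, then $\mathcal E\asymp\mathcal R$ for all $\ell,r,L_p$. If $L\in\{2,3\}$, then $\mathcal E\asymp\mathcal R$ outside the range $B^{1/3}<L_p<B^{1/(L-1)}$, and $\mathcal E_{\rm mod}\asymp\mathcal R$ inside it.

*Proof.* If $L_p\le B^{1/3}$, then $L_p^4\le L_pB$. If $L_p\ge B^{1/(L-1)}$, the first term of $\mathcal R$ dominates. In both cases (2.1) matches Theorem 2.1. The remaining range is empty for $L\ge4$, and it always satisfies $L_p\le B$. ∎

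Solving for $B$ or $L_p$ gives the following.

**Corollary 2.1 (Optimal Sizes).** As $\epsilon\to0$, with unrestricted weights:

1. The least budget achieving error $\epsilon$ with any prompt length is $B=\Theta(\epsilon^{-d(L-1)})$. This order is attained for every $L_p\ge\epsilon^{-d}$.
2. With one prompt token, the least budget is $\Theta(\epsilon^{-dL})$.
3. If $L\ge4$ and $B$ exceeds a sufficiently large multiple of $\epsilon^{-d(L-1)}$, the shortest sufficient prompt has length $\Theta(\lceil\epsilon^{-dL}/B\rceil)$.

Taking $r=4$ or $\ell=1$ gives the table above. The exponential width at bounded depth comes from having only one attention layer.

**Proposition 2.1 (Two Attention Layers).** Two attention layers with $h=s=1$, interleaved with three FFN layers of width $O(\epsilon^{-3dL})$, achieve error $\epsilon$ with $L_p=O(\epsilon^{-dL})$.

*Proof.* See Appendix F. ∎

## 3 Discussion and Concluding Remarks

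- **Prompt length saturates.** Beyond $B^{1/(L-1)}$ tokens, a longer prompt improves the optimal error by at most a constant factor.
- **Depth and width are not interchangeable.** The constructions of Hu et al. cost about the same in either arrangement. The optimal costs differ exponentially.
- **Prompting can cost exponentially more than training.** With two FFN layers, width $O(\epsilon^{-dL})$ suffices when the weights may depend on the target (Hu et al., 2025, Theorem B.1). A frozen model needs width $\exp(\Theta(\epsilon^{-d(L-1)}))$. A second attention layer restores polynomial width.

# Appendix

## A Related Works and Limitations

### A.1 Related Works

**Universality of Prompting.** The closest result is that of Hu et al. (2025). It builds on the quantization method of Yun et al. (2020) and on the analysis of attention through the Boltzmann operator by Kajitsuka and Sato (2024). We use both ideas. Petrov et al. (2024) treat general sequence-to-sequence maps with a number of attention layers linear in $L$. Nakada et al. (2025) use multilayer transformers that generate intermediate tokens. Hsu and Lai (2026) prove universality of one fixed random attention layer for a single query token, and they propose sequence-to-sequence maps as a next step. Theorem 2.2 shows that a fixed model with one attention layer cannot take that step.

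**Limits of Prompting.** Wang et al. (2023) observed that two inputs sharing a token can obstruct one-layer prompt tuning. Meyer et al. (2025) extend this obstruction and prove memory bounds that depend on the model's weights and token norms. Our lower bound starts from the same shared-token observation. It turns it into a sharp rate, uniformly over weights and prompt lengths.

**Techniques.** Bit extraction is due to Bartlett et al. (1998, 2019). Yarotsky (2018) combined it with the encoding of a Lipschitz function by its increments. Shen et al. (2022) used it to build networks with very few target-dependent parameters. Deriving integral lower bounds from sign counts follows Maiorov and Ratsaby (1999); see also Achour et al. (2022). The new ingredients are Lemma 2.1 and the separate count for each value of the last token, which together identify the exponent $d(L-1)$.

### A.2 Limitations

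The constants in $d$ and $L$ are not optimized, and we do not address how to learn the prompts. Short prompts require high precision. This is unavoidable: Lemma E.1 implies that any family of prompts achieving error $\epsilon$ has size $\exp(\Omega(\epsilon^{-dL}))$. For $L\in\{2,3\}$, we leave open whether numbers larger than $\exp(2^B)$ help in the intermediate range of Theorem 2.3.

## B Background: Interval Maps, Boltzmann Operator and Sign Counting

**Lemma B.1 (Interval Maps).** Let $I_1<\dots<I_N$ be disjoint compact intervals of positive length, and let $\psi$ be affine on each. Fix a coordinate $a$. On tokens with $z_a\in\bigcup_iI_i$:

(a) If $\psi$ is $\mathbb R^d$-valued, then $2N$ neurons of one layer add $\psi(z_a)$ to $z$.

(b) If $\psi$ is real-valued, then $\lceil5N/r\rceil$ layers of width $r\ge4$ replace $z_a$ by $\psi(z_a)$ and preserve the other coordinates.

If the endpoints and the values of $\psi$ are bounded by $W\ge1$, each layer moves every token of $\mathbb R^d$ by $O(W)$. If all intervals and gaps also have length at least $1/W$, all weights are $O(W^2)$.

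*Proof.* A continuous piecewise affine function with $m$ breakpoints that is constant near $-\infty$ is a constant plus a combination of $m$ ReLUs. For (a), interpolate $\psi$ across the gaps and extend it by constants.

For (b), choose $D=O(W)$ with $\psi-D\le\min I_1-1$. Process the intervals from left to right, one batch of $p=\lfloor r/2\rfloor-1\ge r/5$ per layer. The layer adds to $z_a$ the continuous function that

- vanishes on $(-\infty,\min I_1-1]$;
- equals $\psi(x)-D-x$ on the current batch;
- vanishes from the left endpoint of the next batch onward (from $\max I_N+1$ for the last batch);
- is affine in between.

This function has at most $2p+2\le r$ breakpoints. Each point of $\bigcup_iI_i$ is moved once, to $\psi(x)-D$, and then stays fixed. The last bias adds $D$. The size bounds follow from these formulas. ∎

Let $\operatorname{Boltz}(x)=x^\top\operatorname{Softmax}(x)$.

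**Lemma B.2 (Linearization).** With $\pi=\operatorname{Softmax}(x)$ and $b=\operatorname{Boltz}(x)$,
$$\Big|\operatorname{Boltz}(x+v)-b-\sum_t\pi_t(1+x_t-b)v_t\Big|\le(1+\|x\|_\infty+\|v\|_\infty)\|v\|_\infty^2 .$$

*Proof.* Put $x'=x+\lambda v$ and take moments under $\operatorname{Softmax}(x')$. The first two derivatives of $\operatorname{Boltz}(x')$ in $\lambda$ are
$$\mathbb Ev+\operatorname{Cov}(x',v)\qquad\text{and}\qquad2\operatorname{Var}v+\mathbb E[(x'-\mathbb Ex')(v-\mathbb Ev)^2].$$
The second is at most $2(1+\|x'\|_\infty)\|v\|_\infty^2$ in absolute value. Apply Taylor's theorem. ∎

We use $\operatorname{sgn}x=1$ for $x>0$ and $\operatorname{sgn}x=-1$ otherwise. The following bound rests on work of Warren, Khovanskii, and Karpinski and Macintyre (1997).

**Lemma B.3 (Anthony and Bartlett, 1999, Theorem 7.6 with Lemma 8.15).** Let $F_1,\dots,F_N$ be functions of $\vartheta\in\mathbb R^w$. Suppose each $F_i$ is a polynomial of degree at most $\Delta\ge1$ in $\vartheta$ and in at most $p\ge0$ exponentials of affine functions of $\vartheta$. The exponentials may depend on $i$. Then the logarithm of the number of vectors $(\operatorname{sgn}F_i(\vartheta))_{i\in[N]}$ is
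$$O\big(w\log(2N)+w^2p^2+w(p+1)\log(2w\Delta)\big).$$

## C Proofs of Section 2.2

*Proof of Lemma 2.1.*

**Interpolation.** Let $l_g$, $g\in[G]$, be the Lagrange basis polynomials for the nodes $e^{-g}$. The Hermite interpolant
$$H(x)=\sum_{g=1}^G\theta_g\big(1-2l_g'(e^{-g})(x-e^{-g})\big)l_g(x)^2$$
satisfies $H(e^{-g})=\theta_g$ and $H'(e^{-g})=0$. It has degree less than $2G$, and it is constant if $G=1$. So we can write $H(x)=\sum_{t=1}^{L_p}\xi_tx^{t-1}$.

The nodes are at least $e^{-G}$ apart. Hence $\sum_t|\xi_t|\le\Xi$ for some $1\le\Xi\le e^{O(G^2)}$ independent of $\theta$. It follows that $\max_{[0,1]}|H'|+\max_{[0,1]}|H''|\le4G^2\Xi$. Put $R=\lceil8G^2\Xi U/\zeta\rceil$.

**The layer.** For a small $\eta>0$, take
$$W_Q=W_V=e_1^\top,\qquad W_K=\eta e_1^\top,\qquad W_O=\eta^2e_1,\qquad z_t=\xi_t-\frac{t-1}{\eta R}.$$
Consider the query $u=u_i$, and write $v=u/R$ and $g=g_i$. Define $x_t=-(t-1)v$ for $t\le L_p$. At input positions, put $x_{L_p+j}=0$ and $\xi_{L_p+j}=u_j$.

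The score vector is $x+\eta u\xi$, and each value equals its score divided by $\eta u$. Therefore
$$y_i=u+\frac\eta u\operatorname{Boltz}(x+\eta u\xi).$$
The numbers $b=\operatorname{Boltz}(x)\le0$ and $Z=\sum_te^{x_t}\in[1,L_p+L]$ depend only on $u$. Define
$$\lambda_u(y)=\frac{Z}{\eta^2(1-b)}\Big(y-u-\frac{\eta b}u\Big).$$

**The error.** With $\varrho=e^{-v}$ we have
$$\sum_{t\le L_p}e^{x_t}\xi_t=H(\varrho),\qquad\sum_{t\le L_p}x_te^{x_t}\xi_t=-v\varrho H'(\varrho).$$
Lemma B.2 now gives
$$\lambda_u(y_i)=\sum_ju_j+H(\varrho)-\frac{v\varrho H'(\varrho)}{1-b}+\delta,$$
where
$$|\delta|\le\eta Zu\|\xi\|_\infty^2\big(1+\|x\|_\infty+\eta u\|\xi\|_\infty\big).$$
We have $|\varrho-e^{-g}|\le U/R$, $v\varrho\le1$ and $1-b\ge1$. So the two terms involving $H$ together differ from $\theta_g$ by at most $4G^2\Xi U/R\le\zeta/2$.

Choose $\eta$ so small that $|\delta|\le\zeta/2$ in all cases and $\eta|b|/u+\eta^2(1-b)\Lambda\le\frac14$ for all $u$. This proves both properties. ∎

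For later use, note that $|b|\le\|x\|_\infty\le L_p(G+1)$. Hence $1/\eta$ can be taken polynomial in $R$ and $L_p$, and then $|z_t|$ is polynomially bounded too, uniformly in $\theta$.

## D Proofs of Section 2.3

### D.1 The Construction

**Lemma D.1.** Let $k=k_1k_2$ with positive integers $k_1,k_2$. Put
$$G=k_1^d,\qquad M=L(k+k^{dL}/G),$$
and assume $G=1$ or $2G\le L_p$. With $h=s=1$, prompt tuning error $O(1/k)$ is achievable in each of the following ways:

(a) with $\ell=1$ and $r=2^{O(M)}$;

(b) with any $r\ge4$ and $\ell=O(1+M/\log_2r)$.

*Proof.* Put $n=k^d$. Since $L\ge2$ and $G\le n$, we have $n\le k^{dL}/G\asymp M$. Index the grid cells of mesh $1/k$ by matrices $c\in\{0,\dots,k-1\}^{d\times L}$, with columns $c_j$ and entries $c_{a,j}$.

**Step 1: Pages.** Number the fine and coarse cells of a token by
$$\nu(c_j)=1+\sum_{a=1}^dc_{a,j}k^{a-1}\in[n],\qquad g(c_j)=1+\sum_{a=1}^d\lfloor c_{a,j}/k_2\rfloor k_1^{a-1}\in[G].$$
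The *address* of a pair $(i,c)$ is $(i,\bar c)$, where $\bar c$ is $c$ with column $i$ reduced modulo $k_2$. The address and the page number $g(c_i)$ together determine $(i,c)$. For each $i$, the matrices $\bar c$ form a lattice box with $k^{dL}/G$ points. Fix a path with unit steps that visits each point of this box once.

Given $f\in\mathcal F_C$, put
$$F_i(c)=\lfloor kf(c/k)_{:,i}\rfloor\in\{0,\dots,k\}^d.$$
At neighboring cells, these vectors differ by a letter of the alphabet $\mathcal A=\{-\lceil C\rceil,\dots,\lceil C\rceil\}^d$.

For each page $g$, form a walk in $\{0,\dots,k\}^d$ starting at $0$. For $i=1,\dots,L$ in turn, the walk first takes $k$ steps from $\{-1,0,1\}^d$ to reach the value of $F_i$ at the start of the $i$-th path. It then takes one step for each point of the path, following the values of $F_i$ on page $g$.

The increments of this walk form a word $w^g\in\mathcal A^M$. All its prefix sums lie in $\{0,\dots,k\}^d$, and
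$$F_i(c)=\sum_{t\le\iota}w_t^{g(c_i)},\tag{D.1}$$
where $\iota\in[M]$ depends only on the address.

Number the letters by digits $\operatorname{dig}(\cdot)\in\{0,\dots,|\mathcal A|-1\}$, with $\operatorname{dig}(0)=0$. Put
$$\beta=8|\mathcal A|,\qquad\theta(w)=\sum_{t=1}^M\operatorname{dig}(w_t)\beta^{-t}\in[0,\tfrac18],\qquad\zeta=\frac{\beta^{-2M}}{64(k+1)^d}.$$
Apply Lemma 2.1 with this $\zeta$, with $U=(n+1)^L$, and with $\theta_g=\theta(w^g)$. Only the numbers $z_t$ depend on $f$.

**Step 2: Encoder.** Give input token $j$ the label
$$u_j=Rg(c_j)+(n+1)^{j-1}\nu(c_j),$$
and put $S(c)=\sum_ju_j$. Reducing modulo $R$ and expanding in base $n+1$ shows that $u_j$ determines $(j,c_j)$ and that $S(c)$ determines $c$.

Fix a small $\gamma\in(0,1/(2k))$. Call $X$ *good with cell $c$* if
$$X_{a,j}\in[c_{a,j}/k+\gamma,\ (c_{a,j}+1)/k]\qquad\text{for all }a,j.$$
After positional encoding, each coordinate of a good input lies in one of $Lk$ disjoint intervals in $[L_p,L_p+L]$. That interval determines $j$ and $c_{a,j}$.

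For fixed $j$, the label is a sum of functions of the individual entries $c_{a,j}$. So there are functions $\phi_a$, constant on each interval, whose sum over the coordinates of the token is $u_j$.

On the further interval $[-\frac12,\frac12]$, put $\phi_1(x)=\Gamma x$ and $\phi_a=0$ for $a\ge2$. Here $\Gamma\ge1$ is an upper bound for all $2|z_t|$ that does not depend on $f$. The prompt is
$$P_{:,t}=(z_t/\Gamma)e_1-E_{:,t}.$$
The token map $x\mapsto\big(\sum_a\phi_a(x_a)\big)e_1$ sends prompt tokens to $z_te_1$ and good input tokens to $u_je_1$. It has two implementations:

- One layer with $2d(Lk+1)$ neurons adds $\phi_a(x_a)e_1-x_ae_a$ for all $a$, by Lemma B.1(a).
- At width $r$, apply Lemma B.1(b) to each coordinate. Then add $x_a(e_1-e_a)$ for each $a\ge2$, using two neurons each time. This takes $O(1+M/r)$ layers.

On a good input, the attention output $ye_1$ at position $i$ now satisfies
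$$\lambda_{u_i}(y)=S(c)+\theta(w^{g(c_i)})+\delta,\qquad|\delta|\le\zeta,\qquad|y-u_i|\le\tfrac14.\tag{D.2}$$

**Step 3a: Shallow decoder.** For every $i$, $c$ and $w\in\mathcal A^M$, consider the interval
$$\lambda_{u_i}^{-1}\big(S(c)+\theta(w)+[-\zeta,\zeta]\big).$$
Intervals with different labels $u_i$ are disjoint by Lemma 2.1(1). For equal labels, different pairs $(c,w)$ give numbers $S(c)+\theta(w)$ at distance at least $\beta^{-M}>4\zeta$. So all the intervals are disjoint.

There are $Ln^L|\mathcal A|^M=2^{O(M)}$ of them. On each, add $k^{-1}\sum_{t\le\iota}w_t-ye_1$ using Lemma B.1(a). By (D.1) and (D.2), the output is $F_i(c)/k$.

**Step 3b: Deep decoder.** We use four stages, each implemented with Lemma B.1(b).

*Compute the address.* There are $Ln$ labels $u$, and each determines $(i,c_i)$. Let $\bar u$ be the label of the column $c_i\bmod k_2$ at position $i$. On $[u-\frac14,u+\frac14]$, apply
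$$y\mapsto\lambda_u(y)-u+\bar u+\Lambda i.$$
By (D.2), the result is $S(\bar c)+\Lambda i+\theta(w)+\delta$, where $w=w^{g(c_i)}$. Since $0<S(\bar c)<\Lambda$, the integers $S(\bar c)+\Lambda i$ correspond bijectively to the addresses, of which there are at most $M$.

*Shift the page.* Within distance $\frac14$ of each such integer, subtract the integer and multiply by $\beta^{\iota-M}$. We obtain
$$y^{(0)}=\sum_{t=1}^{2M}a_t\beta^{-t}+\delta',\qquad|\delta'|\le\zeta,$$
with digits $0\le a_t<|\mathcal A|$. The first $M$ digits spell $M-\iota$ zero letters followed by $w_1,\dots,w_\iota$.

*Sum the first $M$ letters.* Put $\langle v\rangle=\sum_{j=1}^dv_j(k+1)^{j-1}$. Let $V_t$ be the value of $\langle\cdot\rangle$ on the sum of the letters spelled by the first $\min(t,M)$ digits. Then $0\le V_t\le(k+1)^d-1$, and $V_{2M}=\langle F_i(c)\rangle$. We maintain
$$y^{(t)}=\sum_{j>t}a_j\beta^{t-j}+\beta^t(4\zeta V_t+\delta'),$$
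so the running sum is stored below the unread digits.

Let $p=\max(1,\lfloor\log_\beta r\rfloor)$ and $t'=\min(t+p,2M)$. Then $\beta^{t'-t}y^{(t)}$ lies within $\frac18+\frac1{16}<\frac14$ of the integer
$$D=\sum_{t<j\le t'}a_j\beta^{t'-j}.$$
This integer determines the digits in the block, and hence $V_{t'}-V_t$. So
$$y^{(t')}=\beta^{t'-t}y^{(t)}-D+4\zeta\beta^{t'}(V_{t'}-V_t)$$
is affine in $y^{(t)}$ on each of at most $\beta^p\le\max(\beta,r)$ disjoint intervals. Each update costs $O(1)$ layers, and there are $\lceil2M/p\rceil$ updates.

*Unpack the output.* The number $y^{(2M)}=\beta^{2M}(4\zeta\langle F_i(c)\rangle+\delta')$ lies in one of $(k+1)^d=O(M)$ disjoint intervals, and this interval determines $F_i(c)$. Copy the number to all coordinates with two neurons. Then map coordinate $j$ to $F_i(c)_j/k$.

The four stages use $O(1+M/\log_2r)$ layers in total.

**Step 4: Error.** On good inputs, every output entry is within $(1+C(dL)^{1/\alpha})/k$ of the target. The remaining inputs have measure at most $dLk\gamma$.

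By Lemma B.1, the encoder's outputs are bounded independently of $\gamma$ and $f$. The attention layer and the decoder are continuous and do not depend on $\gamma$ or $f$. So the final outputs are also bounded independently of both. For small enough $\gamma$, the remaining inputs contribute at most $1/k$ to the error. ∎

### D.2 Proof of Theorem 2.1

A network whose only nonzero parameter is a bias $-L_p\mathbf 1$ has error $O(1)$. This covers all cases in which $B$ is bounded. For a small constant $\kappa>0$, put
$$k_0=\Big\lfloor\kappa\min\big\{B^{\frac1{d(L-1)}},(L_pB)^{\frac1{dL}}\big\}\Big\rfloor .$$
We may assume $k_0\ge1$. Choose
$$k_1=\min\big\{k_0,\max\{1,\lfloor(L_p/2)^{1/d}\rfloor\}\big\},\qquad k_2=\lceil k_0/k_1\rceil .$$
Then $k_0\le k\le2k_0$, and either $G=1$ or $2G\le L_p$. Also $G\gtrsim\min(k^d,L_p)$. Hence
$$M\lesssim k^{d(L-1)}+k^{dL}/L_p\lesssim\kappa B,$$
with constants independent of $\kappa$.

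Write the requirements of Lemma D.1 as $\log_2r\ge C_1M$ in case (a) and $\ell\ge C_2(1+M/\log_2r)$ in case (b). Fix $\kappa$ small enough that $M\le B/(2C_2\max(1,C_1))$.

- If $\ell\ge2C_2$, case (b) applies.
- Otherwise $\log_2r>B/(2C_2)\ge C_1M$, and case (a) applies.

In both cases the error is $O(1/k)=O(\mathcal R)$.

Finally, suppose $L_p\le B$. Then $k,G,M=O(B)$. By Appendix C, the numbers $1/\zeta$, $R$, $1/\eta$ and $\Gamma$ can be taken at most $e^{O(B^2)}$. The same bound then holds for all endpoints, values, reciprocal interval lengths and reciprocal gaps in Step 3.

By Lemma B.1, the output bound in Step 4 is $e^{O(B^2)}$, so we may take $1/\gamma=e^{O(B^2)}$. Lemma B.1 then bounds all weights by $e^{O(B^2)}$, which is moderate for large $B$. The prompt entries are at most $L_p$ in absolute value. ∎

## E Proofs of Section 2.4

Fix $\tau$ and an integer $k\ge4$. Put $T=k^{dL}$ and $C_0=\min(C,1)$. Let $\varphi_P(X)$ be the first coordinate of the last output token, minus $\frac12$. For $Y\in[\frac14,\frac34]^{d\times L}$, consider the $T$ inputs
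$$X_c=(c+Y)/k,\qquad c\in\{0,\dots,k-1\}^{d\times L}.$$
Call $\Sigma\subset\{\pm1\}^T$ a *sign cover at $Y$* if, for every allowed prompt $P$, some $\sigma\in\Sigma$ satisfies
$$\sigma_c\,\varphi_P(X_c)\ge-\frac{C_0}{8k}\qquad\text{for all }c.$$

### E.1 Small Sign Covers Force Large Error

**Lemma E.1.** If every $Y$ has a sign cover with $\ln|\Sigma|\le T/16$, then the error over the allowed prompts is at least $2^{-dL}C_0/(64k)$.

*Proof.* For $\omega\in\{\pm1\}^T$, define $f_\omega$ on cell $c$ by
$$f_\omega(X)_{1,L}=\tfrac12+C_0\,\omega_c\operatorname{dist}_\infty(X,\text{boundary of cell }c),$$
with all other entries zero. This function is continuous, and it is $C_0$-Lipschitz in $\ell_\infty$ on each cell. Hence $f_\omega\in\mathcal F_C$.

Choose any allowed prompts $P_\omega$, and draw $\omega$ uniformly. Fix $Y$. By Hoeffding's inequality, $\omega$ is within Hamming distance $T/4$ of $\Sigma$ with probability at most $|\Sigma|e^{-T/8}\le e^{-T/16}<\frac12$. Its expected distance from $\Sigma$ is therefore at least $T/8$.

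Let $\sigma\in\Sigma$ correspond to $P_\omega$. We have $\omega_c(f_\omega(X_c)_{1,L}-\frac12)\ge C_0/(4k)$. So wherever $\sigma_c\ne\omega_c$, the error in entry $(1,L)$ at $X_c$ is at least $C_0/(8k)$. The expected error, averaged over $c$, is thus at least $C_0/(64k)$.

Integrate over $Y$, whose range has volume $2^{-dL}$. For some $\omega$, the $L^1$ error in entry $(1,L)$ is at least $2^{-dL}C_0/(64k)$. The error in Definition 1.1 is at least as large. ∎

### E.2 Constructing Sign Covers

**Lemma E.2.** Every $Y$ has sign covers with

1. $\ln|\Sigma|\lesssim k^d(B+\log T)$;
2. $\ln|\Sigma|\lesssim L_p(B+\log T)+L_p^4$;
3. $\ln|\Sigma|\lesssim L_p(B+\log T)$, if $L_p\le B$ and the weights and allowed prompts are moderate.

*Proof.*

**Affine tests.** Fix the encoded last token $z$. Let $o=(o_1,\dots,o_h)\in\mathbb R^{hs}$ collect its head outputs, so that
$$\varphi_P(X)=\Psi\Big(z+\sum_aW_O^ao_a\Big)_1-\tfrac12.$$
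Any $r$ affine functions on $\mathbb R^{hs}$ have at most $(r+1)^{hs}$ sign patterns. Once the activation pattern of the earlier layers is fixed, the preactivations of the next layer are affine in $o$. By induction, the first $j$ decoder layers have at most $(r+1)^{hsj}$ activation patterns.

Let $\mathcal H_z$ contain all these affine preactivations, together with the affine expression for $\varphi_P$ under each complete activation pattern. Then
$$|\mathcal H_z|\le2(r+1)^{hs\ell}=2^{O(B)}.$$
Reading layer by layer, the signs of these *tests* at $o$ determine $\operatorname{sgn}\varphi_P(X)$.

Let $q_a=W_Q^az$. Let $\mathsf k_{a,t}$ and $\mathsf v_{a,t}$ be the key and value of prompt token $t$ in head $a$. They do not depend on $X$, because the encoder acts token by token. We have
$$o_a=\frac{A_a+A_a^X}{D_a+D_a^X},\qquad A_a=\sum_{t\le L_p}\mathsf v_{a,t}e^{\langle\mathsf k_{a,t},q_a\rangle},\qquad D_a=\sum_{t\le L_p}e^{\langle\mathsf k_{a,t},q_a\rangle}.\tag{E.1}$$
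Here $A_a^X$ and $D_a^X>0$ are the corresponding sums over the input tokens, which do not depend on $P$.

Multiplying a test by $\prod_a(D_a+D_a^X)>0$ preserves its sign. For fixed $X$, the product is a polynomial of degree at most $h$ in $(A_a,D_a)_{a\in[h]}$.

**Part 1.** Split the inputs $X_c$ into $k^d$ groups according to their last token. Within a group, $z$ is fixed, and all inputs share the same $h(s+1)$ real variables $(A_a,D_a)_a$.

Apply Lemma B.3 with $p=0$, $w=h(s+1)$ and $N\le T2^{O(B)}$. Each group has $\exp(O(B+\log T))$ output sign patterns. Take the product over the groups.

**Part 2.** Regard all prompt keys and values as $w=2hsL_p$ free variables. By (E.1), each multiplied test is a polynomial of degree at most $2h$ in these variables and in $p=hL_p$ exponentials of linear forms. Apply Lemma B.3 to all $T2^{O(B)}$ tests together.

**Part 3.** Let $Q_J(x)=\sum_{j=0}^Jx^j/j!$. We use the inequality of Cody et al. (1969):
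$$0\le\frac1{Q_J(x)}-e^{-x}=\frac{e^x-Q_J(x)}{e^xQ_J(x)}\le2^{-J}\qquad(x\ge0).$$
It holds because, for $i>J$, the coefficient of $x^i$ in $e^xQ_J(x)$ is $\sum_{j\le J}\binom ij/i!\ge2^J/i!$.

In each head, write the unnormalized attention weights as $e^{-x}$, where $x\ge0$ is the gap to the largest score. Replace each by $1/Q_J(x)$. Both normalizing sums are at least one. So each coordinate of $o$ changes by at most $2(L_p+L)2^{-J}$ times the largest magnitude of a value entry.

By moderateness, all value entries are at most $\exp(2^{O(B)})$ in magnitude. The same bound holds for the Lipschitz constant of the output as a function of $o$. Hence some $J$ with $\log J=O(B+\log T)$ makes the output change by at most $C_0/(8k)$. The sign vectors of the modified outputs then form a sign cover.

These signs are determined by two families of polynomials in the $2hsL_p$ variables:

- The pairwise score differences, which identify a largest score in each head.
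- The tests with denominators cleared, for each of the $(L_p+L)^h$ possible choices of largest scores. These have degree $O(L_pJ)$. For the correct choice, the cleared denominators are positive.

There are $T2^{O(B)}$ polynomials in total. Lemma B.3 with $p=0$ gives the claim. ∎

### E.3 Proof of Theorem 2.2

For a sufficiently large constant $K$, use the three parts of Lemma E.2 with, respectively,
$$k=\big\lceil KB^{\frac1{d(L-1)}}\big\rceil,\qquad k=\big\lceil K(L_pB+L_p^4)^{\frac1{dL}}\big\rceil,\qquad k=\big\lceil K(L_pB)^{\frac1{dL}}\big\rceil .$$
In each case the factor multiplying $\log T$ is at most $\sqrt T$, and the other terms total at most $T/K$. So $\ln|\Sigma|\le T/16$ once $K$ is large. Lemma E.1 then gives error $\gtrsim1/k$.

The first two choices prove (2.1). The first and third prove the bound on $\mathcal E_{\rm mod}$. ∎

## F Proofs of Section 2.5

*Proof of Proposition 2.1.* Take $k\asymp1/\epsilon$ sufficiently large. Put $L_p=T=k^{dL}$ and $N=(k+1)^{dL}$. Enumerate the cells as $c^{(1)},\dots,c^{(T)}$. Let $\xi_t\in\{0,\dots,N-1\}$ encode the matrix $(F_i(c^{(t)}))_{i\in[L]}$ of Appendix D.

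As in Step 2 there, one FFN layer sends good input token $j$ to $u_je_1$, where now $u_j=(n+1)^{j-1}\nu(c_j)$. For a suitable prompt, it sends prompt token $t$ to $(-t+\eta^2\xi_t)e_1$. The sum $S(c)=\sum_ju_j$ determines $c$.

The first attention layer has zero scores and adds $\eta$ times the sum of all tokens. The first coordinate of prompt token $t$ is then within $\eta^3TN$ of
$$-t+\eta\big(S(c)-T(T+1)/2\big)+\eta^2\xi_t .$$
For small $\eta$, the $T^2N$ intervals indexed by $(t,c,\xi_t)$ are disjoint and lie in the negative half-line. Each input token stays within $\frac14$ of its positive label.

By Lemma B.1(a), a second FFN layer of width $O(T^2N)$ sends prompt token $t$ to $\xi_t\mathbf 1[c=c^{(t)}]e_1$ and input token $j$ to $Nje_1$.

The second attention layer adds the sum of all tokens. If $c=c^{(t)}$, input token $j$ now holds $Nj+NL(L+1)/2+\xi_t$. This integer determines $j$ and $\xi_t$, so a third FFN layer of width $O(N)$ outputs $F_j(c)/k$.

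Step 4 of Appendix D bounds the error by $O(1/k)$. All widths are $O(k^{3dL})$. ∎
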